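# Misread Multipliers: The Query Complexity of Constraint-Aware Prompt Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-aware prompt optimizers write Lagrange multipliers into an instruction for a language-model rewriter. The rewriter need not apply those numbers faithfully. We study a rewriter that responds to an unknown, fixed function of the multipliers. We assume that this *reading* is Lipschitz, strongly monotone, and respects zero and maximal weights, and that prompts are evaluated exactly. The goal is a mixture of returned prompts whose reward shortfall plus total violation is at most $\varepsilon$.

For every fixed number $m$ of constraints, the worst-case number of rewriter calls is $\log^{m-o(1)}(1/\varepsilon)$, compared with $O(\log(1/\varepsilon))$ for a faithful rewriter. The upper bound needs only prompts that match the constrained optimum under the weights as read. The lower bound holds for randomized methods, an exactly optimizing rewriter, and readings arbitrarily close to the identity.

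For the weaker kind of rewriter we prove two more lower bounds. Under gradient readings, the exponent in the $\varepsilon^{-2}$ cost of ordinary dual ascent is optimal with only $O(\log^2(1/\varepsilon))$ constraints. Under coordinatewise readings, no deterministic method uses $\mathrm{poly}(m,\log(1/\varepsilon))$ calls.

## 1 Introduction

A multiplier acts on a language model only through the model's interpretation of it. A safety weight of four may receive less than twice the attention of a weight of two. Raising the weight on length may also change the attention paid to tool use. The optimizer sees none of this directly. It sees only the returned prompts and their measured costs.

Dong et al. (2026) use this channel in CAPO, which passes one multiplier per constraint to a rewriter and updates the multipliers from measured residuals. Their guarantee measures each rewrite against the Lagrangian that was requested, so a persistent misreading remains in the bound as an error term. Yet a consistent misreading can be compensated, because some other request produces the intended weights. The question is how many rewrites that compensation costs.

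Under a faithful reading, cutting-plane methods need $O(m\log(m/\varepsilon))$ calls, far fewer than dual ascent when $m$ is small. We show that an arbitrarily slight nonlinear misreading destroys this guarantee, and we determine what replaces it for fixed $m$. All results use the model of §3.1, which has exact evaluations and outputs a mixture of prompts. Our contributions are:

- **Convergence without calibration.** For fixed $m$, $O(\log^m(1/\varepsilon))$ calls suffice under every Lipschitz, strongly monotone reading that respects the extreme weights (§4). Dual ascent can stall forever in this setting (§3.2).
- **A matching exponent.** Randomized methods need $\Omega((\log(1/\varepsilon)/\log\log(1/\varepsilon))^m)$ calls, even for an exact rewriter with a nearly faithful reading. The same construction rules out an analogue of the ellipsoid method for hidden convex optimization (§5.1).
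- **Optimality of dual ascent.** Suppose that the reading is a gradient and that the rewriter is only required to match the constrained optimum. Then dual ascent has the best possible exponent of $1/\varepsilon$ already for $m=O(\log^2(1/\varepsilon))$ (§5.2).
- **Hardness without interaction.** For such rewriters, misreading each multiplier separately forces superpolynomially many deterministic calls (§5.3).

## 2 Related Work

**Prompt optimization under constraints.** CAPO combines textual gradients (Pryzant et al., 2023) with dual ascent. A mismatch between stated and effective weights also arises from surrogate constraints (Cotter et al., 2019) and from reward normalization (Girgis et al., 2026). In those works the mechanism is known. Here it is an unknown function.

**Optimization with Lagrangian oracles.** Our rewriter is the oracle of Plotkin et al. (1995) and Arora et al. (2012), composed with a reading. Cutting planes in the multiplier space underlie fast methods for problems with few constraints (Xu, 2020; Fomin and Gasnikov, 2026). Classical $\varepsilon^{-2}$ lower bounds need dimension polynomial in $1/\varepsilon$ (Nemirovski and Yudin, 1983; Klein and Young, 2015). Ours needs polylogarithmic dimension.

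**Hidden structure.** Fatkhullin et al. (2023) prove polynomial rates for convex problems seen through an unknown change of variables. Cai et al. (2025) show that gradient descent has low regret against all proximal deviations. Proposition 1(a) is a potential argument of the same kind, and we claim no novelty for it.

**Nested search.** Etessami et al. (2020) show that two nested binary searches are necessary for planar Tarski fixed points. In higher dimensions, nesting is suboptimal for Tarski fixed points (Fearnley et al., 2022) and for contractions (Chen et al., 2024). In our problem its exponent is optimal in every fixed dimension. Yu and Blanchard (2026) use tree-structured separation oracles against algorithms with limited memory, whereas our bounds allow unlimited memory. Our hiding arguments follow Nemirovski and Yudin (1983) and Woodworth and Srebro (2016).

## 3 Prompt Optimization with Misread Multipliers

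### 3.1 Problem Formulation

Each prompt $p$ has a reward $R(p)\in\mathbb R$ and a residual vector $g(p)\in\mathbb R^m$ of costs minus thresholds. We assume $\|g(p)\|\le1$, where unmarked norms are Euclidean. Both quantities extend linearly to mixtures $\pi$ of prompts. Define

$$J(p,w)=R(p)-\langle w,g(p)\rangle,\qquad V=\max\{R(\pi):g(\pi)\le0\},$$

and assume that the maximum exists. We normalize the multiplier set to $\Lambda=[0,1]^m$ and measure error by

$$\mathcal G(\pi)=V-R(\pi)+\sum_i[g_i(\pi)]_+=\max_{w\in\Lambda}\bigl(V-J(\pi,w)\bigr).$$

If $\mathcal G(\pi)\le\varepsilon$, the reward is at least $V-\varepsilon$. If some optimal multiplier also lies in $[0,\frac12]^m$, the total violation is at most $2\varepsilon$.

In one *call*, the optimizer submits $\lambda\in\Lambda$ and receives a prompt with its exact reward and residuals. It finally outputs a mixture of the prompts received. The rewriter has an unknown reading $\varphi:\Lambda\to\mathbb R^m_+$.

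**R1 (Extreme weights).** If $\lambda_i=0$, then $\varphi_i(\lambda)=0$. If $\lambda_i=1$, then $\varphi_i(\lambda)\ge1$.

**R2 (Monotone reading).** The map $\varphi$ is $L$-Lipschitz, and $\langle\varphi(\lambda)-\varphi(\lambda'),\lambda-\lambda'\rangle\ge\mu\|\lambda-\lambda'\|^2$ with $\mu>0$. Write $\kappa=L/\mu$.

**R3 (Adequate rewriter).** The returned prompt satisfies $J(p,\varphi(\lambda))\ge V$.

Every instance below satisfies R1–R3. A rewriter is *exact* if it maximizes $J(\cdot,\varphi(\lambda))$, which implies R3. A reading is *$\eta$-close* if $\varphi-\mathrm{id}$ is $\eta$-Lipschitz, where $0<\eta\le\frac12$. It is a *gradient reading* if $\varphi=\nabla\Psi$ for some function $\Psi$. It is *coordinatewise* if each $\varphi_i$ depends only on $\lambda_i$.

### 3.2 Limits of Dual Ascent

The dual step in CAPO has the form

$$\lambda_{t+1}=\Pi_\Lambda\bigl(\lambda_t+\beta_t\,g(p_t)\bigr).\tag{1}$$

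**Proposition 1.**

*(a) Under a gradient reading, $T$ steps of (1) with $\beta_t=\sqrt{m/(2T)}$ give a uniform mixture with $\mathcal G\le L\sqrt{2m/T}$.*

*(b) For every $\eta$, there is an instance with $m=2$ and an $\eta$-close reading on which (1) fails from $\lambda_1=0$. For all step sizes and horizons, every mixture of the returned prompts has $\mathcal G\ge\eta/8$.*

## 4 Primal–Dual Search with an Unknown Reading

### 4.1 Hypotheses

Put $\alpha=1/(4\kappa^2)$ and $\varepsilon'=\mu\varepsilon/(2L^2)$. A *hypothesis* is a $1$-Lipschitz, $\alpha$-strongly monotone map $\psi:\mathbb R^m\to\mathbb R^m$ such that, on $\Lambda$, $\psi_i\le0$ where $\lambda_i=0$ and $\psi_i\ge0$ where $\lambda_i=1$. It represents a rescaled $\varphi-w$, where $w$ is a weight vector at which every returned prompt is poor. Each hypothesis has a unique zero, and this zero lies in $\Lambda$ (Appendix A.1).

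A hypothesis is *alive* if $\langle g(p_t),\psi(\lambda_t)\rangle\le-\varepsilon'$ for all calls so far. Its zero is then an *alive zero*. The alive hypotheses form a convex set that shrinks over time. A call at $\lambda$ eliminates every alive zero at distance less than $\varepsilon'$ from $\lambda$. The search ends when no hypothesis is alive.

### 4.2 Reducing the Dimension

The alive zeros need not form a convex set, so we use the convexity of the hypotheses. Suppose that two alive zeros are far apart. Near the first zero, the second hypothesis is almost constant. Mixing it in slides the first zero along a curve, which must cross one of a few hyperplanes. Clearing those hyperplanes therefore eliminates one of the two zeros. Each further level of recursion supplies one more sliding direction.

A *frame* is a list of unit vectors $u_1,\dots,u_j$, each at distance at least $\alpha/2$ from the span of its predecessors. Set

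$$\sigma=(\alpha/2)^m m^{-m/2},\qquad \gamma=\frac{\alpha\sigma}{8m},\qquad \theta=\frac{\alpha\gamma}{44},\qquad h(\rho)=\frac{\alpha^2\sigma\rho}{16m}.$$

A frame is *supported* on a set if, for each $i$, some positive multiple of an alive hypothesis is within $\gamma$ of $u_i$ throughout that set. Write $\mathbb B(c,r)$ for a closed ball and $P_U$ for orthogonal projection onto $U$. Nets are always chosen inside the sets they cover.

**Algorithm 1.** $\mathrm{Clear}(u_1,\dots,u_j;\,c,r)$, with $S=c+\mathrm{span}(u_1,\dots,u_j)^\perp$.

For $s=0,1,2,\dots$:

1. Let $Z$ be the set of alive zeros in $S\cap\mathbb B(c,r)$. If $Z$ is empty, return.
2. Choose $z_s\in Z$. Set $r_s=2^{1-s}r$ and $\rho=\theta r_s$.
3. If $j=m$ or $r_s<\varepsilon'$, call the rewriter at $z_s$ and return.
4. Run $\mathrm{Clear}(u_1,\dots,u_j,v;\ a+P_{U^\perp}q,\ 2\rho)$, with $U=\mathrm{span}(u_1,\dots,u_j,v)$, for all
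   - $q$ in a $\rho$-net of $S\cap\mathbb B(z_s,r_s)$;
   - $v$ in a $\gamma/2$-net of the unit sphere that extend the frame;
   - $a$ in an $h(\rho)$-net of $P_U\mathbb B(q,2\rho)$.

The optimizer runs Clear with the empty frame, $c=0$ and $r=\sqrt m$. It then minimizes $\mathcal G$ over mixtures of the returned prompts. This is a linear program whose solution does not depend on $V$.

**Theorem 2 (Upper bound).** *Under R1–R3, with $\mu$ and $L$ known, this deterministic method makes at most*

$$(2m\kappa)^{O(m^3)}\,\log^m(2+L/\varepsilon)$$

*calls. It returns a mixture of at most $m+1$ prompts with $\mathcal G\le\varepsilon$.*

## 5 Lower Bounds for Misread Multipliers

Let $\varepsilon\le1/10$ and $n=\log(1/\varepsilon)$, and let $c_0>0$ be a small absolute constant. An optimizer *fails* if its output has $\mathcal G>\varepsilon$. It may store, rank and mix the returned prompts in any way.

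### 5.1 A Fixed Number of Constraints

**Theorem 3.** *Suppose that $b=\lfloor c_0n/(m^3\log(n/\eta))\rfloor\ge2$. Every randomized optimizer making at most $b^m$ calls fails with probability at least $0.9$ on some instance with $2m+1$ prompts, an exact rewriter, and an $\eta$-close gradient reading.*

For fixed $m$, Theorems 2 and 3 differ by a factor $O((\log\log(1/\varepsilon))^m)$. Taking $m=\lfloor n^{1/4}\rfloor$ excludes any bound polynomial in $m$ and $\log(1/\varepsilon)$.

In the construction, feedback about one multiplier appears only after the next has been tuned. Acting on that feedback changes how the next multiplier is read, so its tuning must start again.

**Corollary 4 (Hidden convexity).** *With $b$ as above, consider minimizing $F\circ\varphi$ over $\Lambda$. Here $F$ is a known $1$-Lipschitz convex function, and $\varphi$ is an unknown $\eta$-close gradient reading. Given values and subgradients of $F\circ\varphi$, reaching accuracy $\varepsilon$ with probability above $0.1$ requires at least $b^m$ queries in the worst case.*

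### 5.2 Optimality of Dual Ascent

**Theorem 5.** *For every $\eta$ and every $\zeta>0$, there is a constant $C_1$ such that the following holds for all sufficiently small $\varepsilon$ and all $m\ge C_1\log^2(1/\varepsilon)$. Every randomized optimizer making at most $\varepsilon^{-2+\zeta}$ calls fails with probability at least $0.9$ on some instance with an adequate rewriter and an $\eta$-close gradient reading.*

At the smallest such $m$, a faithful rewriter needs $O(\log^3(1/\varepsilon))$ calls. Under a gradient misreading, update (1) needs $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ calls, and no method improves the exponent $2$.

### 5.3 Coordinatewise Readings

**Theorem 6.** *Let $D=\lfloor\log_2m\rfloor\ge1$, and suppose that $b=\lfloor c_0n/(D^2\log(n/\eta))\rfloor\ge2$. Every deterministic optimizer making fewer than $b^D$ calls fails on some instance with an adequate rewriter and an $\eta$-close coordinatewise reading.*

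For $m=\lfloor n\rfloor$ and fixed $\eta$, the bound is $n^{(1-o(1))\log_2n}$.

## 6 Limitations

The model assumes a fixed reading and exact evaluations, and its output is a mixture of prompts. We have not tested R1–R3 on language models. Algorithm 1 bounds calls only. We do not bound its computation, and its constant is impractical. The hard readings have no uniform bound on higher derivatives, and Theorems 5 and 6 use rewriters that are not exact. For coordinatewise readings, we leave the exponent of $\log(1/\varepsilon)$ between $\lfloor\log_2m\rfloor$ and $m$.

## 7 Conclusion

Under R1–R3, residual feedback can fully compensate for an unknown reading of the multipliers. For fixed $m$, each constraint costs essentially one more factor of $\log(1/\varepsilon)$, however slight the misreading is. With polylogarithmically many constraints, gradient readings and adequate rewriters, the simple dual update of Dong et al. already has the optimal exponent.

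## Appendix A: Proofs

### A.1 Setup and Standard Facts

Besides Brouwer's theorem and the minimax theorem, we use four standard facts.

- A continuous $\alpha$-strongly monotone map of a Euclidean space is bijective, with $1/\alpha$-Lipschitz inverse.
- A continuous map on $\Lambda$ with the boundary signs of §4.1 has a zero in $\Lambda$ (Poincaré–Miranda).
- A Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^m$ extends to $\mathbb R^m$ with the same constant (Kirszbraun).
- If $e$ is uniform on the unit sphere of $\mathbb R^d$, $\|y\|\le1$ and $t>0$, then $\Pr[\langle e,y\rangle>t]\le\exp(-dt^2/2)$.

The letter $C$ denotes absolute constants. Fix a smooth $H:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Decoys.** In all hard instances, put $w^\circ=(\frac12,\dots,\frac12)$, $x=\lambda-w^\circ$ and $\psi(x)=\varphi(\lambda)-w^\circ$. Each constructed reading is $\eta$-close and has $\psi_i(x)=x_i$ when $|x_i|=\frac12$. Monotonicity in $x_i$ then gives $|\psi_i|\le\frac12$, so $\varphi\ge0$ and R1–R2 hold.

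A prompt $p^\star$ has $R=0$ and $g=0$. For $\|a\|\le1$, the *decoy* $a$ has $g=-a$ and $R=-\langle w^\circ,a\rangle-2\varepsilon$. Hence

$$J(a,\varphi(\lambda))=\langle a,\psi(x)\rangle-2\varepsilon,\qquad J(a,w^\circ)=-2\varepsilon.$$

It follows that $V=0$, that decoy $a$ is adequate when $\langle a,\psi(x)\rangle\ge2\varepsilon$, and that every mixture of decoys has $\mathcal G\ge2\varepsilon$. Unused coordinates are read faithfully and have zero residuals.

**Lemma 7.** *Let an instance depend on random secrets $\omega_1,\dots,\omega_N$. Suppose that for each $r$ there is a decoy-valued rule $A_r(x;\omega_1,\dots,\omega_r)$. Suppose also that for every $x$, conditionally on $\omega_{<r}$, the rewriter's answer differs from $A_r$ with probability at most $1/(10N)$. Then every optimizer making at most $N$ calls fails with probability at least $0.9$ on some instance.*

*Proof.* Simulate the optimizer, answering call $r$ with $A_r$. Its $r$th query depends only on its seed and $\omega_{<r}$. By a union bound, all simulated answers are correct with probability at least $0.9$. The real run then coincides with the simulation and sees only decoys. Averaging gives a fixed instance. ∎

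**Trees.** We rank the non-root nodes of an ordered tree in post-order, so that a node follows its descendants and its earlier siblings. Write $\mathrm{rk}(v)$ for the rank and $|v|$ for the depth. Write $u\preceq v$ if $u$ is $v$ or a non-root ancestor of $v$.

The *frontier* at time $r$ is the path $u_1\prec\dots\prec u_k$ ending at the node of rank $r$. We write $u_0$ for the root. Every node of rank above $r$ is on the frontier or lies in the subtree of a later sibling of a frontier node.

### A.2 Proof of Proposition 1

**(a)** Fix $w\in\Lambda$ and put $\Psi_w=\Psi-\langle w,\cdot\rangle$. This function is convex and $L$-smooth, and it has a stationary point in $\Lambda$. Its oscillation on $\Lambda$ is therefore at most $Lm/2$.

Write $g_t=g(p_t)$ and $\beta g_t=\lambda_{t+1}-\lambda_t+\nu$, with $\nu$ normal to $\Lambda$ at $\lambda_{t+1}$. By R1, $\langle\nu,\varphi(\lambda_{t+1})-w\rangle\ge0$. Convexity then gives

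$$\beta\langle g_t,w-\varphi(\lambda_{t+1})\rangle\le\Psi_w(\lambda_t)-\Psi_w(\lambda_{t+1}).$$

By R2 and R3, $V-J(p_t,w)\le\langle g_t,w-\varphi(\lambda_{t+1})\rangle+L\beta$. Averaging gives $\mathcal G\le Lm/(2\beta T)+L\beta$.

**(b)** Let $Q$ be rotation by a right angle, and let $\hat x=x/\|x\|$. Set

$$\psi(x)=x+\eta\min\{\|x\|,[\tfrac12-\|x\|]_+\}\,Q\hat x,$$

which is $\eta$-close, and use decoys with $2\varepsilon=\eta/8$. Answer $Q\hat x$ if $\frac18\le\|x\|\le\frac14$. Answer $(\hat x+\sqrt3Q\hat x)/2$ if $\|x\|>\frac14$. Answer $p^\star$ otherwise. All these answers are adequate.

In both decoy cases, the line $x+\mathbb Ra$ stays at distance at least $\frac18$ from the origin. An active projection lands on the boundary of the box. Thus only decoys are returned. ∎

### A.3 Proof of Theorem 2

**Lemma 8 (Sliding).** *Suppose that $\mathbb B(q,\rho)$ contains an alive zero, and that a frame with span $U$ is supported on $\mathbb B(q,2\rho)$. Then every $h(\rho)$-net of $P_U\mathbb B(q,2\rho)$ has a point $a$ such that $(a+U^\perp)\cap\mathbb B(q,2\rho)$ contains an alive zero.*

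*Proof.* Let $\psi$ be alive with zero $z\in\mathbb B(q,\rho)$. Let $f_i$ be the supporting multiples, and let $A$ have columns $u_1,\dots,u_j$. The singular values of $A$ are at most $\sqrt m$, and their product is at least $(\alpha/2)^j$. Hence all of them are at least $\sigma$.

Put $\tau=\alpha\rho/(4m)$, $t^\circ=(\tau,\dots,\tau)$ and $h=h(\rho)=\alpha\sigma\tau/4$. Solve $\psi(x^\circ)=-At^\circ$. Then $\|x^\circ-z\|\le\rho/4$. Choose a net point $a$ within $h$ of $P_Ux^\circ$, and put $x^1=a+P_{U^\perp}x^\circ$. Then $\|\psi(x^1)+At^\circ\|\le h$.

For $\|e\|\le h$, consider the equation

$$\psi(x)+At=e,\qquad x\in a+U^\perp,\quad t\in\mathbb R^j.$$

The map $P_{U^\perp}\psi$ is $\alpha$-strongly monotone on $a+U^\perp$. The equation therefore has a unique solution, which is continuous in $e$ and satisfies $\|x-x^1\|\le2h/\alpha$. Consequently $\|A(t-t^\circ)\|\le4h/\alpha=\sigma\tau$. This gives $t\in[0,2\tau]^j$. Also $\|x-q\|\le5\rho/4+3h/\alpha\le2\rho$.

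The continuous map $e\mapsto-\sum_it_i(f_i(x)-u_i)$ takes values of norm at most $2m\tau\gamma=h$, so it has a fixed point. At that point $\psi(x)+\sum_it_if_i(x)=0$. After normalization, $\psi+\sum_it_if_i$ is a convex combination of alive hypotheses. Thus $x$ is an alive zero. ∎

**Lemma 9.** *When Clear returns, either $S\cap\mathbb B(c,r)$ contains no alive zero, or the frame is not supported on $\mathbb B(c,4r)$.*

*Proof.* Each alternative persists under further calls. We use downward induction on $j$. For $j=m$, the set $S$ is a point and the claim is immediate.

Let $j<m$, and suppose that the frame is still supported on return. It is then supported throughout the run. We show that $\operatorname{diam}Z\le r_s$ at the start of round $s$, so that the final call empties $Z$. This holds for $s=0$.

Suppose that after step 4 of round $s$, alive hypotheses $\psi,\psi'$ have zeros $z,z'\in Z$ with $\|z-z'\|>r_s/2$. Choose a net point $q$ within $\rho$ of $z$. We have

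$$\langle\psi'(z),z-z'\rangle\ge\alpha\|z-z'\|^2,\qquad \alpha r_s/2\le\|\psi'(z)\|\le\|z-z'\|.$$

The vector $z-z'$ is orthogonal to the frame. Hence $v_0=\psi'(z)/\|\psi'(z)\|$ is at distance at least $\alpha$ from the span of the frame. A net point $v$ within $\gamma/2$ of $v_0$ therefore extends the frame.

On $\mathbb B(q,10\rho)$, the map $\psi'/\|\psi'(z)\|$ is within $22\theta/\alpha=\gamma/2$ of $v_0$. Also $\mathbb B(q,10\rho)\subset\mathbb B(c,4r)$. Thus the extended frame is supported on $\mathbb B(q,10\rho)$.

Lemma 8 gives a net point $a$ and an alive zero in $(a+U^\perp)\cap\mathbb B(q,2\rho)$. Put $c'=a+P_{U^\perp}q$, the projection of $q$ onto $a+U^\perp$. The zero lies in $\mathbb B(c',2\rho)$, and $\mathbb B(c',8\rho)\subset\mathbb B(q,10\rho)$. This contradicts the induction hypothesis for the recursive run indexed by $(q,v,a)$. ∎

**Correctness.** By Lemma 9 for the empty frame, no hypothesis is alive at the end.

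By R2, the map $\mathrm{id}-(\mu/L^2)\varphi$ is $\sqrt{1-\kappa^{-2}}$-Lipschitz. Extend it, and hence $\varphi$, to $\mathbb R^m$. By R1, $\frac{\mu}{2L^2}(\varphi-w)$ is then a hypothesis for every $w\in\Lambda$. Since it is not alive, some call satisfies

$$J(p_t,w)=J(p_t,\varphi(\lambda_t))+\langle g(p_t),\varphi(\lambda_t)-w\rangle>V-\varepsilon.$$

The minimax theorem gives a mixture with $\mathcal G\le\varepsilon$. The linear program has $m+1$ constraints besides nonnegativity, so a basic optimum uses at most $m+1$ prompts.

**Cost.** Each round starts at most

$$K=(3/\theta)^m(6/\gamma)^m(6\rho/h(\rho))^m=(2m\kappa)^{O(m^2)}$$

recursive runs. Every run has $r\le\sqrt m$, so it has at most $n'=O(\log(2+\sqrt m/\varepsilon'))$ rounds. The recursion has depth $m$, which gives at most $(2Kn')^m$ calls. ∎

### A.4 Proof of Theorem 3 and Corollary 4

**Secrets.** Take the $b$-ary tree of depth $m$. It has $N\in[b^m,2b^m]$ non-root nodes. For a large absolute constant $C_0$, put

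$$\rho=\Bigl(\frac{\eta}{C_0m^2N^3}\Bigr)^2,\qquad\delta_k=\rho^{k(b+1)},\qquad\delta=\delta_m.$$

Since $\log(1/\rho)\le Cm\log(b/\eta)$, the choice of $b$ ensures $\varepsilon<\delta^m$.

If $v$ is an $i$th child at depth $k$, put $d_v=\rho^i\delta_{k-1}$. Thus $\rho d_v\ge\delta_k$. Draw independent secrets $\xi_v$ uniformly from $[-\sqrt\rho\,d_v,\sqrt\rho\,d_v]$, and order them by rank. Let $c_v$ be the sum of the secrets of the earlier siblings of $v$, and let $c_v^+=c_v+\xi_v$. If $v'$ is a later sibling of $v$, induction gives

$$[c_{v'}\pm2d_{v'}]\subset[c_v^+\pm2\rho d_v]\subset[c_v\pm d_v].\tag{2}$$

**Reading.** For $u\preceq v$, define

$$O_{u,v}(x)=H\Bigl(N\Bigl(2-\frac{|x_{|u|}-c_u|}{d_u}\Bigr)-\mathrm{rk}(v)+1\Bigr),\qquad I_u(x)=H\Bigl(\frac{|x_{|u|}-c_u^+|}{\rho d_u}-2\Bigr).$$

The outer cutoff $O_{u,v}$ equals $1$ within distance $(2-\mathrm{rk}(v)/N)d_u$ of $c_u$. It equals $0$ beyond distance $(2-(\mathrm{rk}(v)-1)/N)d_u$. The inner cutoff $I_u$ equals $0$ within distance $2\rho d_u$ of $c_u^+$, and equals $1$ beyond $3\rho d_u$. Set

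$$h_v(x)=\xi_v\,(x_{|v|}-c_v)\prod_{u\preceq v}O_{u,v}(x)\prod_{u\prec v}I_u(x),\qquad \psi(x)=x-\sum_v\nabla h_v(x).$$

Each cutoff in $h_v$ has first derivative at most $CN/d_v$ and second derivative at most $CN^2/d_v^2$. Hence $\sum_v\|\nabla^2h_v\|\le C\sqrt\rho\,m^2N^3\le\eta$. Also $\psi_i(x)=x_i$ whenever $|x_i|>2\rho$. This is an $\eta$-close gradient reading.

The prompts are $p^\star$ and the decoys $\pm\delta^{m-l}e_l$ for $l=1,\dots,m$. The rewriter is exact and breaks ties in a fixed order.

**What a call reveals.** Fix $r$ and its frontier $u_1,\dots,u_k$. Call $x$ *lucky* if $|x_l-c_{u_l}^+|\le3\rho d_{u_l}$ for some $l\le k$. Given the secrets of rank below $r$, this has probability at most $3m\sqrt\rho\le1/(10N)$.

Suppose that $x$ is not lucky. By (2), all terms in subtrees of later siblings of frontier nodes vanish near $x$. The factors $I_{u_l}$ equal $1$ near $x$. Thus the only secrets of rank above $r$ that affect $\psi$ near $x$ are the coefficients of $h_{u_1},\dots,h_{u_{k-1}}$.

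Let $j\in\{0,\dots,k-1\}$ be the largest index such that

$$|x_l-c_{u_l}|\le\Bigl(2-\frac{\mathrm{rk}(u_j)-1}{N}\Bigr)d_{u_l}\quad\text{for all }1\le l\le j.\tag{3}$$

The condition is vacuous for $j=0$. The terms $h_{u_l}$ with $j<l<k$ vanish near $x$. Those with $l\le j$ depend only on $x_1,\dots,x_j$. Therefore $j$, and the functions $\psi_{j+1},\dots,\psi_m$ near $x$, are determined by $x$ and the first $r$ secrets.

**The hidden coordinates do not affect the answer.** We claim that $|\psi_{j+1}(x)|\ge2\delta$. Consider the contributions of the terms $h_v$ to this coordinate.

- Terms of depth at most $j$ contribute nothing.
- Terms of depth at least $j+2$ have $d_v\le\rho\delta_{j+1}$. Their cutoffs in coordinate $j+1$ have derivative at most $CN/\delta_{j+1}$. Together they contribute at most $CN^2\rho^2\delta_{j+1}\le\delta_{j+1}$ in absolute value.
- A node of depth $j+1$ that is not a child of $u_j$ lies below a sibling $u'$ of some $u_l$ with $l\le j$. If $u'$ is later, the term vanishes as above. If $u'$ is earlier, then $I_{u'}(x)=0$ by (2) and (3).
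- For children of $u_j$, all cutoffs in coordinates $1,\dots,j$ equal $1$. For the outer cutoffs this follows from (3), because children have smaller rank than their parent. Children after $u_{j+1}$ vanish.

With $t=x_{j+1}$, the value $\psi_{j+1}(x)$ is therefore within $\delta_{j+1}$ of

$$t-\sum_v\xi_v\,\frac{d}{dt}\bigl[(t-c_v)O_{v,v}\bigr],\tag{4}$$

where $v$ ranges over $u_{j+1}$ and its earlier siblings.

If $|t-c_v|\le d_v$ for all these $v$, then (4) equals $t-c^+_{u_{j+1}}$. Its magnitude exceeds $3\delta_{j+1}$, because $x$ is not lucky.

Otherwise take the first $v$ with $|t-c_v|>d_v$. The earlier terms sum to $c_v$, and the later ones vanish by (2). So (4) has magnitude at least $(1-CN\sqrt\rho)d_v\ge3\delta_{j+1}$. This proves the claim.

Consequently, a decoy in coordinate $j+1$ has $\langle a,\psi(x)\rangle\ge2\delta^{m-j}>2\varepsilon$. Every decoy in a coordinate $l\le j$ has $\langle a,\psi(x)\rangle\le\delta^{m-j}/2$. The answer is thus a decoy determined by $x$ and the first $r$ secrets. Lemma 7 proves Theorem 3.

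For Corollary 4, take $F(w)=\max_l\delta^{m-l}|w_l-\frac12|$. The minimum of $F\circ\varphi$ is $0$. At a point that is not lucky, the argument above determines $F\circ\varphi$ on a neighborhood and shows that its value exceeds $\varepsilon$. Apply the simulation in Lemma 7, counting the output as one more query. ∎

### A.5 Proof of Theorem 5

**Reading.** Take the $B$-ary tree of depth $D$, with $N$ non-root nodes. Split $x$ into blocks $x^1,\dots,x^D\in\mathbb R^M$. In this section, put $\gamma=\eta/C_0$ and $s_k=(\gamma/\sqrt B)^k/8$.

Each node $v$ has a secret unit vector $e_v$ in block $|v|$. The vectors of each sibling group form an independent, uniformly random orthonormal family. For $|v|=k$, define the nonempty convex set

$$X_v=\bigl\{y:\ \|y\|\le s_{k-1},\ \ \langle e_v,y\rangle\le\tfrac14s_k,\ \ \langle e_{v'},y\rangle\ge\tfrac34s_k\text{ for earlier siblings }v'\bigr\}.$$

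Let $\chi_v(y)=H(1-64\operatorname{dist}(y,X_v)^2/s_k^2)$. Its gradient is bounded by $C/s_k$ and is $C/s_k^2$-Lipschitz. The sets of siblings are at least $s_k/2$ apart, so their cutoffs have disjoint supports.

For a node $u$ of depth $k-1<D$, including the root, let $\theta_u$ be $s_k$ times the sum of its children's vectors. Then $\|\theta_u\|=\gamma s_{k-1}$. Set

$$h_u(x)=\langle\theta_u,x^k\rangle\,H\Bigl(2-\frac{\|x^k\|}{s_{k-1}}\Bigr)\prod_{v\preceq u}\chi_v(x^{|v|}),\qquad\psi(x)=x-\sum_u\nabla h_u(x).$$

Near any point, at most one term of each depth is nonzero. For blocks $j,l\le k$, the product rule gives $\|\nabla_jh_u\|\le C\gamma s_{k-1}$ and, almost everywhere, $\|\nabla^2_{jl}h_u\|\le C\gamma\,2^{j-k}2^{l-k}$. The Hessian of $\sum_uh_u$ therefore has quadratic form at $y$ bounded in absolute value by

$$C\gamma\sum_k\Bigl(\sum_{j\le k}2^{j-k}\|y^j\|\Bigr)^2\le4C\gamma\|y\|^2\le\eta\|y\|^2.$$

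Block $j$ of $\psi$ equals $x^j$ when $\|x^j\|>\frac14$. Thus the reading is an $\eta$-close gradient reading.

**Rewriter.** For $u$ of depth $k-1$, the procedure $\mathrm{Visit}(u)$ acts as follows.

1. If $\|x^k\|>s_{k-1}$, answer $x^k/\|x^k\|$.
2. Find the first child $v$ with $\langle e_v,x^k\rangle<\frac34s_k$. If there is none, return without an answer.
3. If $x^k\in X_v$ and $k<D$, run $\mathrm{Visit}(v)$ and return its answer if it gives one.
4. Answer $-e_v$.

The rewriter visits the root and returns $p^\star$ if no answer results.

During $\mathrm{Visit}(u)$, all factors $\chi_v$ in $h_u$ equal $1$. Deeper terms change block $k$ of $\psi$ by at most $C\gamma s_k$. An answer in step 1 therefore has $\langle a,\psi(x)\rangle\ge(1-C\gamma)s_{k-1}$. In step 4, block $k$ of $\psi$ is within $C\gamma s_k$ of $x^k-\theta_u$, so $\langle a,\psi(x)\rangle\ge s_k/8$. The rewriter is adequate if $s_D\ge16\varepsilon$.

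**What a call reveals.** Fix $r$ and its frontier $u_1,\dots,u_k$. Call $x$ lucky if, for some $j\le k$, both $\|x^j\|\le s_{j-1}$ and $\langle e_{u_j},x^j\rangle>s_j/4$. Given the earlier secrets, this has probability at most

$$D\exp\Bigl(-\frac{(M-B)\gamma^2}{32B}\Bigr).$$

This is at most $1/(10N)$ for $M=B+\lceil32B\gamma^{-2}\ln(10DN)\rceil$.

If $x$ is not lucky, then $\mathrm{Visit}(u_{j-1})$ does one of three things. It answers in step 1, or selects an earlier sibling of $u_j$, or selects $u_j$ with $x^j\in X_{u_j}$. In particular, it always answers.

The first two cases use only secrets of rank below $r$. In the third case with $j<k$, the answer is that of $\mathrm{Visit}(u_j)$. For $j=k$, it uses only $e_{u_k}$ and the secrets of the descendants of $u_k$. Lemma 7 therefore applies.

**Parameters.** Take $D$ maximal with $s_D\ge16\varepsilon$. Then

$$N\ge B^D\ge B^{-1}(128\varepsilon)^{-\log B/\log(\sqrt B/\gamma)}.$$

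Choose $B=B(\eta,\zeta)$ so that $\log B/\log(\sqrt B/\gamma)>2-\zeta/2$. For small $\varepsilon$ we obtain $N\ge\varepsilon^{-2+\zeta}$, in dimension $DM=O_{\eta,\zeta}(\log^2(1/\varepsilon))$. ∎

### A.6 Proof of Theorem 6

Let $T<b^D$ be the number of calls. Put $B=2b$, $\rho=\eta/(100B^D)$ and $\ell_h=\rho^{(2B+1)(D-h)+1}$. The choice of $b$ ensures $\varepsilon\le\ell_0$.

**Reading.** Place $2^D$ coordinates at the leaves of a complete binary tree. Each internal node $u$ has a map $F_u=\mathrm{id}+\theta_u$, with $\theta_u$ initially zero. To obtain $\psi_i$ from $x_i$, ascend from leaf $i$ and apply $F_u$ whenever the ascent enters $u$ from its right child.

The *representative* of a node is its leftmost leaf. Let $i,i'$ represent the left and right children of $u$. Then $\psi_i$ and $\psi_{i'}$ arise by applying the same maps to $x_i$ and $F_u(x_{i'})$.

**Marks.** We build the maps against the optimizer, repeating the earlier answer on a repeated query. If some $|x_i|\ge\frac14$, answer $\operatorname{sign}(x_i)e_i$. Otherwise process the nodes in post-order until one answers. A processed node that does not answer *passes*. Leaves always pass.

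When a node of height $h$ passes, the queried value of its representative becomes a *mark* of that node, unless an existing mark is within $10B\ell_h$. Each new mark is immediately handled as an *event* at the parent.

**Events.** Fix a node $u$ of height $h\ge1$, and write $\ell=\ell_h$. The *index* of an event is one plus the largest index of an earlier event at $u$ within distance $4\ell$. It is $1$ if there is no such event.

A pair $(y,z)$ of marks of the left and right children is *decided* if $|y-z|>\ell$, or if the later of its two events has index at most $B$.

For an event of index $k\le B$, add a trapezoidal bump to $\theta_u$. The bump is constant within distance $\ell$ of the event and vanishes beyond $2\ell$. Choose its height in $[0,\rho^{2k-1}\ell]$ so that every new pair with $|y-z|\le\ell$ satisfies $|y-F_u(z)|\ge4\rho^{2k}\ell$. This is possible, because at most $T$ intervals of length $8\rho^{2k}\ell$ are excluded and $8T\rho<1$.

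Bumps covering a common point have strictly increasing indices. Hence $|\theta_u|\le2\rho\ell$, and $\theta_u$ is $2\rho$-Lipschitz. For a pair handled at index $k$, later bumps change $F_u(z)$ by at most $\rho^{2k}\ell$. So for every decided pair, the sign of $y-F_u(z)$ never changes, and its final magnitude is at least $3\rho^{2B}\ell$.

The final coordinate maps have slopes in $[(1-2\rho)^D,(1+2\rho)^D]\subset[1-\eta,1+\eta]$. They fix $\pm\frac12$ and move points by less than $\frac18$. Thus the reading is $\eta$-close, and the answers given when some $|x_i|\ge\frac14$ are adequate.

**Answers.** When $u$ is processed, both of its children have passed. Choose their marks $y,z$ within $10B\ell_{h-1}\le\rho^{2B}\ell/3$ of $x_i,x_{i'}$. If the pair is decided, answer

$$a=\operatorname{sign}(y-F_u(z))\,(e_i-e_{i'})/2.$$

For the final maps, $x_i-F_u(x_{i'})$ has this sign and magnitude at least $2\rho^{2B}\ell$. Hence $\langle a,\psi(x)\rangle\ge\rho^{2B}\ell/2\ge2\varepsilon$, and the answer is adequate. If the pair is undecided, $u$ passes.

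**Counting.** A pass at $u$ requires an event of index above $B$ within $2\ell$ of $x_i$. Following decreasing indices gives $B$ distinct events within $5B\ell$ of $x_i$. Marks of $u$ are more than $10B\ell$ apart, so they use disjoint sets of events.

Thus $u$ has at most $1/B$ times as many marks as its two children together. Each leaf has at most $T$ marks, so the root has at most $(2/B)^DT<1$. The root never passes, and every call receives a decoy. Returning $p^\star$ at all unqueried multipliers completes the instance. ∎
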